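# Goal-Conditioned Re-training Can Reverse Exponentially Often and Is PSPACE-Hard to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-training a goal-conditioned predictive model on its own actions removes predictor-policy incoherence in the limit and produces an optimal policy. We ask whether the policy settles steadily, and whether one can say *which* optimal policy it reaches. We study exact tabular re-training. In deterministic acyclic environments, a preference reverses at most linearly often and the limit is computable in polynomial time. Both properties fail under stochastic transitions. With $O(n)$ states and two actions, a preference can reverse $2^n-1$ times, with incoherence rebounding each time. Deciding which of two optimal actions the limit prefers is PSPACE-hard. Our constructions need one exceptional state, of either of two kinds. In an acyclic environment, it has a doubly exponentially small prior probability, specified by its logit. Under a uniform prior, it has a self-loop with an exponentially small exit probability. For acyclic environments, prediction is PSPACE-complete, and such small prior probabilities are necessary for exponentially many reversals.

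## 1 Introduction

A predictive model becomes an agent when we condition it on success and sample its actions. Douglas et al. (2024) observed that this agent is *incoherent*: it acts as though its later moves will be made by the players in its training data. They showed that repeated re-training on the agent's own play drives incoherence to zero and converges to an optimal policy. Their proof also proposes a closed form for the limit.

A description of the limit would be valuable. A goal can usually be achieved in several ways, and we would like to know in advance which one training will select. For deterministic environments, Karwowski and Douglas (2025) give an answer: re-training is equivalent to lowering a temperature, so its outcome can be computed without running it. They show by example that this particular equivalence fails under stochastic transitions. This leaves open whether another shortcut exists.

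We show that no efficient shortcut exists in general, unless P = PSPACE. Our environments are fully observed, every value increases monotonically, and optimal policies are easy to compute. Yet the *differences* between values can oscillate, and the policy accumulates these differences over rounds. This is enough to evaluate quantified Boolean formulas.

### 1.1 Contributions

We use two classes of environments, each with at most two actions per state.

- **Type I:** acyclic, with a uniform prior except at one state, where the prior odds are $2^{-H}$.
- **Type II:** with a uniform prior, and acyclic except for one self-loop, which is left with probability $1/H$.

The integer $H$ is written in binary. Type I lies within the finite-horizon setting of Douglas et al. Type II lies within the episodic setting of Russo (2026) and Brun and Sun (2026).

- For both types, we construct exponentially many reversals of preference and rebounds of incoherence (Theorem 3.5). Upper bounds show that acyclic examples need both stochastic transitions and an extreme prior (Theorem 3.4).
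- For both types, we prove that predicting the limit, or the policy at a round given in binary, is PSPACE-hard. We prove a matching upper bound for acyclic environments (Theorem 3.7).

| Environment | Worst-case reversals | Predicting the limit |
|---|---|---|
| Deterministic, acyclic | at most $\lvert S\rvert$ | polynomial time |
| Acyclic, uniform prior, horizon $T$ | at most $3T\log\lvert A\rvert$ | hardness open |
| Type I | $2^{\Omega(\lvert S\rvert)}$ | PSPACE-complete |
| Type II | $2^{\Omega(\lvert S\rvert)}$ | PSPACE-hard |

## 2 Related Work

### 2.1 Convergence of iterated conditioning

The update we study is also called reward-weighted regression or success conditioning. Štrupl et al. (2022) prove convergence to an optimum. Russo (2026) identifies each round with a trust-region step and proves monotone improvement. Brun and Sun (2026) give rates for single-period and discounted problems. To our knowledge, none of this work gives a lower bound on reversals or on the complexity of predicting the policy. Our preliminary Lemma 3.2 adapts the telescoping argument of Agarwal et al. (2021), which Brun and Sun also use in the single-period case.

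### 2.2 Long paths in optimisation

Exponentially long paths are classical in parametric linear programming (Murty, 1980). Kaul and Végh (2026) show that the linear programs of Markov decision processes can have exponential straight line complexity. Anagnostides et al. (2026) give exponential lower bounds for multiplicative weights in potential games, which rely on interaction between players. Our ladder borrows the sawtooth functions of Telgarsky (2016), and our clock borrows Yarotsky's (2017) use of them to approximate a parabola.

### 2.3 Hardness of predicting an algorithm

The closest result in spirit is that of Fearnley and Savani (2015). Using policy iteration, they show that it is PSPACE-complete to determine which solution Dantzig's pivot rule finds. Adler et al. (2014) and Disser and Skutella (2015) prove related results. Those algorithms select discrete pivots, whereas conditioning updates all states smoothly and simultaneously. Our hardness also holds in acyclic environments, where Howard's policy iteration finishes in about $T$ steps. We clear stored values by repeating a computation with the opposite sign, following the uncomputation idea of Bennett (1973).

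## 3 Characterising the Path of Re-training

We consider a finite Markov decision process (MDP) with a binary reward $R$. A terminal state $\langle x\rangle$ pays $R=1$ with probability $x$, and we write $\top=\langle1\rangle$. A *chance state* has one action. An acyclic MDP has horizon $T$ equal to the length of its longest path. Making terminal states absorbing and duplicating single actions puts it in the format of Douglas et al. We call an MDP *deterministic* if its transitions are.

Let $V_k,Q_k$ be the success probabilities under $\pi_k$, and let $V^*,Q^*$ be the optimal ones. A state is *live* if $V^*(s)>0$. Starting from a full-support prior $\pi_0$, re-training updates each live state by
$$\pi_{k+1}(a|s)=p_{\pi_k}(a\mid s,R=1)=\pi_k(a|s)\frac{Q_k(s,a)}{V_k(s)}.$$
The last expression also defines the update at a self-loop. The incoherence is $\kappa(\pi_k)=\sum_sD_{KL}(\pi_{k+1}(\cdot|s)\,\|\,\pi_k(\cdot|s))$, summed over live states.

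The trajectory at a state depends only on the states reachable from it. Multiplying the updates and summing over actions gives
$$\prod_{j<k}V_j(s)=\sum_a\pi_0(a|s)\prod_{j<k}Q_j(s,a).\tag{1}$$

**Example 3.1 (Two doors).** An agent picks a door and then one of two cards, under a uniform prior. Behind the left door both cards win. Behind the right door only one does. After one round the agent always wins, and it opens the right door with probability $1/3$. Nothing changes afterwards.

Appendix A of Douglas et al. describes the limit as the prior restricted to optimal actions, which here gives $1/2$. That formula therefore needs correcting: the limit remembers earlier incoherence. We will see how much it can remember.

**Lemma 3.2.** *Take an acyclic MDP whose prior probabilities are all at least $p$. Put $D=T\log(1/p)$ and $\lambda_k(s)=\log(V^*(s)/V_k(s))$. At every live state, $V_k(s)$ is nondecreasing, $\sum_k\lambda_k(s)\le D$, and*
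$$|\pi_{k+1}(a|s)-\pi_k(a|s)|\le1-V_k(s)/V^*(s)\le\lambda_k(s).$$
*In particular, $V_k\to V^*$ and $\pi_\infty=\lim_k\pi_k$ exists.*

### 3.1 Reversals

**Definition 3.3.** An action $a$ at a state $s$ undergoes $j$ *reversals* if there are $j+1$ rounds at which $\pi_k(a|s)$ is alternately at least $2/3$ and at most $1/3$.

**Theorem 3.4.** *In an acyclic MDP with prior probabilities at least $p$, an action undergoes at most $3T\log(1/p)$ reversals. If the MDP is deterministic, the number is also at most the number of terminal states, whatever the prior.*

**Theorem 3.5.** *For every $n\ge2$ and each of types I and II, there is an MDP with $O(n)$ states, $H=2^{20n}$, and transition and reward probabilities of $O(n)$ bits, with the following properties. For some state $s$, action $a$ and rounds $k_0<\dots<k_{2^n-1}$:*

1. *$\pi_{k_j}(a|s)$ is alternately within $2^{-2^n}$ of $0$ and of $1$;*
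2. *$\kappa(\pi_{k_j})\le2^{-2^n}$ for every $j$;*
3. *between consecutive $k_j$ there is a round with $\kappa(\pi_k)\ge2^{-60n-5}$.*

### 3.2 The limit

**Definition 3.6.** An instance of LIMIT consists of an MDP with rational probabilities, a prior $\pi_0(a|s)\propto2^{h(s,a)}$ with integers $h(s,a)$, a live state $s$ and an action $a$. All numbers are in binary. The task is to distinguish $\pi_\infty(a|s)\ge2/3$ from $\pi_\infty(a|s)\le1/3$, promised that one holds. ROUND is the same problem for $\pi_k$, with $k$ also given in binary.

**Theorem 3.7.** *LIMIT and ROUND are:*

1. *solvable in polynomial time for deterministic acyclic MDPs;*
2. *solvable in polynomial space for acyclic MDPs;*
3. *PSPACE-hard for each of types I and II, even if $s$ is the start state and both of its actions are optimal.*

Part 1 follows from the temperature equivalence of Karwowski and Douglas and is included for contrast. Appendix A proves the upper bounds. Appendices B–D prove the lower bounds.

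## 4 Constructions

We write $x=y\pm z$ for $|x-y|\le z$, as well as $x^+=\max(x,0)$ and $\Delta X_k=X_{k+1}-X_k$. All values in this section lie in $[1/2,1]$. Except at the state $o$ below, priors are uniform.

### 4.1 One slow state

Fix $H\ge2$. The state $o$ has a good action leading to $\top$ and a bad action leading to $\langle1/2\rangle$.

- In type I, the prior odds of the good action are $2^{-H}$.
- In type II, the prior is uniform. Each action takes effect with probability $1/H$ and otherwise returns to $o$.

Fix $B\ge2$ and define
$$d_k=1-V_k(o),\quad N=\sum_kd_k,\quad r_k=\frac1N\sum_{j<k}d_j,\quad K=BN,\quad t_k=\frac kK.$$
The sequence $t_k$ measures time. The sequence $r_k$ will stand in for the constant $1$.

**Lemma 4.1.** *In both types, $d_k$ is nonincreasing, $H/4\le N\le4H$, and*
$$d_k\le\tfrac12e^{1-Bt_k/8},\qquad1-r_k\le16e^{-Bt_k/8}.$$
*Moreover, $t_k/r_k$ is nondecreasing for $k\ge1$.*

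The inductions proving Lemma 3.2 can start from $o$. Hence in type II also, values increase to $V^*$ and the policies converge.

### 4.2 The ladder

Fix $0<\beta\le1/2$ and define the following states.

- $u_0$ moves to $o$ with probability $\beta$, and otherwise to $\top$.
- $v_0=\langle1-2\beta/B\rangle$.
- $s_i$ has two actions, leading to $u_i$ and $v_i$.
- $u_{i+1}$ moves to $s_i$ with probability $1/2$, to $u_0$ with probability $8^{-i-1}$, and otherwise to $\top$.
- $v_{i+1}$ moves to each of $u_i,v_i$ with probability $1/4$, and otherwise to $\top$.

Define sawtooth functions by
$$y_0(r,t)=2t-r,\qquad y_{i+1}=2|y_i|-r.$$
They are positively homogeneous, and $y_i$ is $2^{i+1}$-Lipschitz in each variable. On each dyadic interval of length $2^{-i}$ in $[0,1]$, the function $y_i(1,\cdot)$ runs linearly between $-1$ and $1$, in alternating directions.

**Lemma 4.2.** *Put $\varepsilon=6\beta+1/(\beta N)$. For $k\le K$, the log-odds of choosing $u_i$ at $s_i$ are*
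$$\beta N\big(8^{-i}y_i(r_k,t_k)\pm3\varepsilon\big).$$

The ladder also provides a state whose value rises almost linearly in time. Let the *clock* $c$ move to $u_m$ or $v_m$ with equal probability, and put $\alpha=2^{1-m}\beta/B$.

**Lemma 4.3.** *The values $C_k=V_k(c)$ are nondecreasing and lie in $[1-\beta,1]$. Suppose $2^{-m}\le\tau/4$, $K\ge2^m$ and $2^m\varepsilon+32e^{-B\tau/16}\le4^{-m}/2$. Then*
$$C_k=1-\alpha(1-t_k)\pm2^{1-m}\alpha\qquad\text{whenever }\tau\le t_k\le1-\tau.$$

### 4.3 Signals and gates

A *signal* with states $(u,v)$ and rational *gain* $g>0$ is the sequence
$$X_k=\frac gN\sum_{j<k}\big(V_j(u)-V_j(v)\big).$$
Thus $r$ is a signal with states $(\top,o)$ and gain $1$, and $t$ is a signal with states $(\top,\langle1/2\rangle)$ and gain $2/B$.

A linear combination $\sum_ia_iX^i$ is again exactly a signal. Swap the two states of $X^i$ when $a_i<0$. Then use two chance states that mix the first states and the second states with weights proportional to $|a_i|g_i$. The new gain is $\sum_i|a_i|g_i$.

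A *gate* on $X$ has a parameter $0<\eta<1$ and a *background*, which is $\top$ for a *plain* gate and $c$ for a *clocked* gate. It adds three states:

- $u'$ moves to $u$ with probability $\eta$, and otherwise to the background;
- $v'$ does the same for $v$;
- $s$ has two actions, leading to $u'$ and $v'$.

Its output $Y$ is the signal with states $(s,v')$ and gain $g/\eta$. Let $\ell_k$ be the log-odds of choosing $u'$ at $s$, and put
$$\gamma=\frac g{\eta N},\qquad\xi_k=\gamma+3\eta\sum_{j<k}|\Delta X_j|.$$

**Lemma 4.4.** *Every gate satisfies $\Delta Y_k=\pi_k(u'|s)\Delta X_k$, and $\Delta\ell_k$ has the sign of $\Delta X_k$. Moreover:*

1. *A plain gate satisfies $\gamma\ell_k=X_k\pm\xi_k$ and $Y_k=X_k^+\pm\xi_k$.*
2. *Suppose that $|X_j|\le1$ for $j\le k$, that $X_k\le-1/4$, and that $2\beta+\xi_k\le1/4$. Then a clocked gate satisfies*
$$Y_k=-\sum_{j<k}X_{j+1}^+\,\Delta C_j\pm(2\beta^2+2\xi_k).$$
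*If also $\Delta X_j\le0$ for all $j\ge k$, then $\sum_{j\ge k}|\Delta Y_j|\le\gamma$.*

Plain gates therefore compute absolute values, minima and maxima. A clocked gate integrates the positive part of its input, and the integral can be read whenever the input is negative. This is the memory that we use for hardness.

To evaluate a quantifier, we split a time interval into four parts and assign its variable the values $1,0,0,1$. One half of the interval adds the two truth values to memory, and the other half subtracts them. The midpoint reveals their sum, and the memory is clear again at the end. Appendix D nests this procedure.

## 5 Discussion

Optimal success rates say little about the behaviour that re-training selects. In our examples the limit is optimal, but its choice between two equally successful actions encodes a PSPACE-complete question. Unless P = PSPACE, the temperature equivalence therefore has no polynomial-time replacement that covers all stochastic environments. Nor does very small incoherence certify that a preference has settled.

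### 5.1 Limitations and future work

These are worst-case results for exact tabular updates. They do not show that the same behaviour occurs with sampled data or neural networks. The rebounds in Theorem 3.5 are large relative to the preceding troughs, but the size we guarantee is exponentially small.

We do not know whether LIMIT is hard for acyclic MDPs with a uniform prior. Theorem 3.4 excludes exponentially many reversals there, so a different mechanism would be needed. We also leave open a polynomial-space algorithm for general MDPs with cycles, and a matching prior-independent upper bound on reversals.

## A Upper bound proofs

**Proof of Lemma 3.2.** By backward induction, $Q_{k+1}\ge Q_k$ at $s$. Hence $V_{k+1}(s)\ge\sum_a\pi_kQ_k^2/V_k\ge V_k(s)$.

Fix an optimal action $a$ at $s$. Let $\nu(s')=\Pr(s'|s,a)V^*(s')/V^*(s)$, a distribution on live states that does not depend on $k$. Then $Q_k(s,a)/V^*(s)=\mathbb E_\nu e^{-\lambda_k(s')}$, so Jensen's inequality gives
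$$\lambda_k(s)\le\mathbb E_\nu\lambda_k(s')+\log\frac{\pi_{k+1}(a|s)}{\pi_k(a|s)}.$$
Summed over $k$, the last term contributes at most $\log(1/p)$. Induction from the terminal states gives $\sum_k\lambda_k(s)\le D$.

Finally, the total variation distance between the successive policies at $s$ is $\sum_a\pi_{k+1}(1-V_k/Q_k)^+$, summed over actions with $Q_k>0$. This is at most $1-V_k/V^*$. ∎

**Proof of Theorem 3.4.** Each reversal moves $\pi_k(a|s)$ by at least $1/3$, so Lemma 3.2 gives the first bound.

In a deterministic MDP, let $w(a,z)$ be the prior probability, starting at $s$, of playing $a$ and ending at the terminal state $z=\langle x_z\rangle$. Iterating (1) gives
$$\pi_k(a|s)\propto\sum_zw(a,z)x_z^k.\tag{2}$$
For $k\ge1$, the sign of $\pi_k(a|s)-1/2$ is that of a linear combination of $q$ exponentials in $k$, where $q$ is the number of distinct positive $x_z$. By Rolle's theorem, a nonzero combination has at most $q-1$ real zeros. Round $0$ adds at most one reversal. ∎

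**Proof of Theorem 3.7, parts 1 and 2.** For part 1, approximate the numbers $\log w(a,z)$ by backward recursion. The operation $\log\sum\exp$ does not amplify absolute errors, so (2) can be evaluated in polynomial time. For the limit, retain only the reachable terminal states with the largest $x_z$.

For part 2, we have $D\le2^{\mathrm{poly}}$. The optimal values are rationals of polynomial length. Thus positive optimal values are at least $2^{-\mathrm{poly}}$, and suboptimal actions satisfy $Q^*/V^*\le1-\theta$ for some $\theta\ge2^{-\mathrm{poly}}$. For each suboptimal action at a live state,
$$\pi_k(a|s)\le\prod_{j<k}(1-\theta)e^{\lambda_j(s)}\le e^{D-\theta k}.$$
It follows that $V^*(s)-V_k(s)\le T|A|e^{D-\theta k}$. By Lemma 3.2, some explicit $k\le2^{\mathrm{poly}}$ then satisfies $|\pi_k(a|s)-\pi_\infty(a|s)|\le1/100$. It remains to solve ROUND.

Identify the actions with $Q^*=0$ exactly; at live states they vanish after round $0$. For the others, simulate the rounds while storing the sums $\sum_{j<k}\log Q_j(s,a)$. These have magnitude at most $k(D+\mathrm{poly})$.

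Suppose all the numbers $\log Q_j(s,\cdot)$ have error at most $\epsilon$. Then the log-probabilities at $s$ have error at most $2k\epsilon$, and $\log V_j(s)$ has error at most $(2k+1)\epsilon$, before rounding. Averaging over transitions does not amplify errors in logarithms. The total amplification is therefore $(k+2)^{O(T)}$, and polynomially many bits suffice. ∎

## B Proofs for the slow state and the ladder

**Proof of Lemma 4.1.** In type I, the odds of the good action double each round, so $d_k=\frac12(1+2^{k-H})^{-1}$. This gives $N\ge H/4$. Treating $k\le2H$ and $k>2H$ separately gives
$$d_k\le\tfrac12e^{1-k/(2H)}.\tag{3}$$

In type II, $2d_k$ is the probability of the bad action, and the two action values differ by $1/(2H)$. The odds of the bad action start at $1$. Each round multiplies them by a factor in $[1-1/H,\,1-1/(2H)]$. Hence $d_k\ge\frac14(1-1/H)^k$, so $N\ge H/4$, and (3) holds again.

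In both types $d_k$ is decreasing, so $r_k/k$ is nonincreasing. Summing (3) gives $\sum_{j\ge k}d_j\le4He^{-k/(2H)}$. The remaining claims follow from $k/(2H)\ge Bt_k/8$. ∎

**Proof of Lemma 4.2.** For a ladder state $z$, put
$$S_k(z)=\frac1{\beta N}\sum_{j<k}(V_j(z)-1).$$
Then $S_k(u_0)=-r_k$ and $S_k(v_0)=-2t_k$, and $S_k$ averages exactly at chance states.

Every ladder value is a convex combination of $V_k(u_0)$, $V_k(v_0)$ and $1$. It is therefore at least $1-\beta$, and $|S_k(z)|\le r_k+2t_k\le3$ for $k\le K$. Since $|\log(1-x)+x|\le x^2$ on $[0,1/2]$,
$$\frac1{\beta N}\sum_{j<k}\log V_j(z)=S_k(z)\pm3\beta.\tag{4}$$
Together with (1), this gives $S_k(s_i)=\max(S_k(u_i),S_k(v_i))\pm\varepsilon$.

Define $U_0=-r$, $W_0=-2t$, and
$$U_{i+1}=\max(U_i,W_i)-4^{-i-1}r,\qquad W_{i+1}=\tfrac12(U_i+W_i).$$
Induction gives $U_i-W_i=4^{-i}y_i$. Evaluating at $(r_k,t_k)$, it also gives
$$S_k(u_i)=2^{-i}U_i\pm\varepsilon,\qquad S_k(v_i)=2^{-i}W_i\pm\varepsilon,\tag{5}$$
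because the error at $s_i$ is at most $2\varepsilon$ and is halved at $u_{i+1}$. The log-odds at $s_i$ equal $\sum_{j<k}\log(V_j(u_i)/V_j(v_i))$. Now apply (4) and (5). ∎

**Proof of Theorem 3.5.** Use the ladder up to $s=s_n$, with $B=1/\beta=2^{10n}$ and $H=B^2$. Then $\varepsilon\le10/B$ and $\beta N\ge B/4$.

Put $t^*_j=(j+\frac14)2^{-n}$ and $k_j=\lceil t^*_jK\rceil$. The numbers $y_n(1,t_j^*)$ alternate between $-1/2$ and $1/2$. The zeros of $y_i(1,\cdot)$, for $i\le n$, are multiples of $2^{-n-1}$. Hence $8^{-i}|y_i(1,t^*_j)|\ge8^{-n}/2$.

Replacing $(1,t_j^*)$ by $(r_{k_j},t_{k_j})$ changes $8^{-i}y_i$ by at most $2/K+32\exp(-2^{9n-5})$. This quantity plus $3\varepsilon$ is below $8^{-n}/4$. By Lemma 4.2, the log-odds at every $s_i$ have magnitude at least $2^{7n-4}$, and their sign at $s_n$ alternates with $j$. This proves part 1.

At a two-action state with action probabilities $x,1-x$ and values in $[1/2,1]$,
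$$D_{KL}(\pi_{k+1}\|\pi_k)\le\chi^2(\pi_{k+1}\|\pi_k)=\frac{\operatorname{Var}_{\pi_k}Q_k}{V_k^2}\le\min(x,1-x).$$
Apply this at the states $s_i$, and at $o$ using Lemma 4.1. We get $\kappa(\pi_{k_j})\le(n+2)\exp(-2^{7n-4})$, which proves part 2.

Between $k_j$ and $k_{j+1}$, the probability at $s_n$ moves by at least $1/2$ in at most $K\le2^{30n+2}$ rounds. Some round moves it by at least $1/(2K)$. Pinsker's inequality then gives $\kappa\ge1/(2K^2)$, which proves part 3. ∎

## C Proofs for the clock and the gates

**Proof of Lemma 4.3.** Monotonicity and the range of $C_k$ have already been shown. Put $\mu=(U_m+W_m)/2$. The recursion gives
$$\mu(r,t)=-t-\frac r2+\sum_{i<m}4^{-i-1}\Big(|y_i|-\frac r2\Big),$$
which is $2$-Lipschitz in $r$. If $b_j$ is the $j$th binary digit of $t$, then $|y_i(1,t)|$ has slope $2^{i+1}(2b_{i+1}-1)$. So, almost everywhere,
$$\partial_t\mu(1,t)=-1+\sum_{j=1}^m2^{-j}(2b_j-1)=2t-2\pm2^{-m}.$$
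By (5), Lemma 4.1 and the hypothesis, $2^mS_k(c)=\mu(1,t_k)\pm4^{-m}/2$ whenever $\tau/2\le t_k\le1$.

Take the $\lceil2^{-m}K\rceil$ rounds just before round $k$, or the same number starting at round $k$. Either window has length $h\in[2^{-m},2^{1-m}]$ in the variable $t$ and lies within $[\tau/2,1]$. The average of $C_j-1$ over it is $\alpha/(2h)$ times the increase of $2^mS(c)$. This equals
$$\frac\alpha2\big(2t_k-2\pm(h+2^{-m}+4^{-m}/h)\big)=-\alpha(1-t_k)\pm2^{1-m}\alpha.$$
By monotonicity, $C_k-1$ lies between the two averages. ∎

**Proof of Lemma 4.4.** Write $C_k$ for the value of the background, so $C_k=1$ for a plain gate. By definition,
$$\Delta X_k=\gamma\big(V_k(u')-V_k(v')\big),\qquad\Delta Y_k=\gamma\big(V_k(s)-V_k(v')\big)=\pi_k(u'|s)\Delta X_k.$$
Put $M_k=\gamma\ell_k$ and $P_k=\gamma\log(1+e^{\ell_k})$, so that $0\le P_k-M_k^+\le\gamma$. The update gives exactly
$$\Delta M_k=\gamma\log\frac{V_k(u')}{V_k(v')},\qquad\Delta P_k=\gamma\log\frac{V_k(s)}{V_k(v')}.$$
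In particular, $\Delta\ell_k$ has the sign of $\Delta X_k$. The three values lie in $[1/2,1]$ and within $\eta/2$ of $C_k$. The mean value theorem therefore gives $|\Delta Y_k|\le|\Delta P_k|$ and
$$\Delta M_k=\frac{\Delta X_k}{C_k}\pm2\eta|\Delta X_k|,\qquad\Delta Y_k=C_k\Delta P_k\pm\eta|\Delta X_k|.\tag{6}$$
Summing (6) with $C_k=1$ proves part 1.

For part 2, put $E=\eta\sum_{j<k}|\Delta X_j|$. The weights $1/C_j-1$ are nonincreasing and lie in $[0,2\beta]$. Summation by parts in the first identity of (6) gives $M_j=X_j\pm(2\beta+2E)$ for $j\le k$. Hence $P_j=X_j^+\pm(2\beta+\xi_k)$. Also $M_k\le0$, so $P_k\le\gamma$.

Summation by parts in the second identity gives
$$Y_k=C_kP_k-C_0P_0-\sum_{j<k}P_{j+1}\Delta C_j\pm E.$$
Both boundary products lie in $[0,\gamma]$. The increments $\Delta C_j$ are nonnegative and sum to at most $\beta$. This proves the stated estimate.

If $\Delta X_j\le0$ for $j\ge k$, then $P_j$ is nonincreasing from round $k$ on. Thus $\sum_{j\ge k}|\Delta Y_j|\le P_k\le\gamma$. ∎

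## D Hardness proof

We prove part 3 of Theorem 3.7. Consider a formula $\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\varphi$ of size $L\ge n$, with negations only on variables. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer, 1973). By padding, we may assume $L$ is large, and $o(\cdot)$ refers to $L\to\infty$. The slow state may be of either type.

### D.1 Parameters

Set
$$\tau=4^{-n-1},\quad m=5L,\quad B=2^{3L},\quad\beta=2^{-20L},\quad\eta=2^{-L^3},\quad H=2^{L^5}.$$
Then $\alpha=2^{1-28L}$, and the hypotheses of Lemma 4.3 hold.

We will use $O(L)$ gates and linear combinations, all with dyadic coefficients. In each combination the absolute coefficients sum to $2^{O(L)}$, with one exception in Section D.5, where they sum to $2^{O(L^2)}$. Gates do not increase the size of increments. So every signal satisfies
$$|\Delta X_k|\le2^{O(L^2)}(\Delta r_k+1/K)\qquad\text{for all }k.\tag{7}$$
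All gains are at most $2^{O(L^4)}$, and the MDP can be written down in polynomial time.

Call a quantity *negligible* if its magnitude is at most $2^{-L^3+O(L^2)}$, and write $\approx$ for equality up to such a quantity. Every gate has negligible $\gamma$, and by (7) it has negligible $\xi_k$ for $k\le K$. Also $1/K$ is negligible, and $r_k\approx1$ when $t_k\ge\tau$. Until Section D.5 we consider only rounds $k\le K$.

### D.2 Pulses

Using plain gates, build signals for $y_0,\dots,y_{2n}$ and for
$$p_i=(r-8|y_{2i}|)^+,\qquad0\le i\le n.$$
Gate errors are amplified by at most $2^{O(L^2)}$ in total, so they remain negligible.

Write $p_i(t)$ for the exact function with $r=1$. Divide $[0,1]$ into $4^i$ equal *level-$i$ intervals*. At the centre of each, $p_i(t)$ has a triangular pulse of height $1$ and half-width $4^{-i}/16$. The part of this pulse above height $1/2$, which we call its *cap*, has area $4^{-i-3}$.

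The signal $p_i$ is $\approx p_i(t_k)$ at every round. For $t_k\ge\tau$ this follows from $r_k\approx1$. For $0<t_k<\tau$, Lemma 4.1 gives $t_k/r_k\le(1+o(1))\tau<\frac7{16}4^{-n}$. Then both $p_i(t_k)$ and $p_i(r_k,t_k)=r_kp_i(t_k/r_k)$ vanish. At round $0$ all signals vanish.

Assign $x_i=1$ when $y_{2i-1}(1,t)>0$, and $x_i=0$ otherwise. We use three facts, all immediate from the shape of the sawtooth functions.

- **(a)** The variables $x_1,\dots,x_i$ are constant inside each level-$i$ interval. On its four quarters, $x_{i+1}$ takes the values $1,0,0,1$. The function $y_{2i}$ has opposite signs on its two halves.
- **(b)** Where $p_i(t)>0$, we have $|y_j(1,t)|\ge4^{-n}/2$ for all $j<2i$.
- **(c)** Where $p_i(t)>0$, we have $p_{i+1}(t)=0$. Exactly the first two level-$(i+1)$ pulses of the current level-$i$ interval have occurred by then.

### D.3 Reading an integral

Let $\psi(t)$ be the sum of some caps of a single level. Suppose that $|X_j|\le1$ and $X_j^+\approx\psi(t_j)$ for all $j\le K$. We claim that a clocked gate on $X$ satisfies
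$$-\frac{Y_k}\alpha=\int_0^{t_k}\psi(t)\,dt+o(4^{-n})\qquad\text{whenever }X_k\le-\tfrac14.\tag{8}$$

By Lemma 4.4, $-Y_k$ equals $\sum_{j<k}\psi(t_{j+1})\Delta C_j$ up to $2\beta^2$ and a negligible term. The function $\psi$ has total variation at most $4^n$. Its support lies inside $[\tau,1-\tau]$, more than $1/K$ from either end. By Lemma 4.3 and summation by parts, replacing $\Delta C_j$ by $\alpha/K$ changes the sum by at most $2^{1-m}\alpha(4^n+1)$. Replacing the resulting Riemann sum by the integral costs at most $\alpha4^n/K$. After division by $\alpha$, the total error is $O(2^{-3L})$. This proves (8).

### D.4 Evaluating the quantifiers

Let $F_i(t)\in\{0,1\}$ be the truth value of $\mathsf Q_{i+1}x_{i+1}\cdots\mathsf Q_nx_n\,\varphi$ under the assignment to $x_1,\dots,x_i$ at time $t$. By downward induction on $i$, we build signals satisfying
$$f_i\approx p_i(t_k)F_i(t_k).\tag{9}$$

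Our tool is $\operatorname{mask}(f,Z)=\min(f,Z^+)$, which takes two plain gates. Suppose $f\in[0,1]$ up to a negligible error. Then the mask is $\approx f$ when $Z\ge1$, and it is $\approx0$ when $Z\le0$ or $f\approx0$. Its error does not depend on any other property of $Z$. Errors in (9) will therefore not accumulate with $i$.

**Base case.** In $\varphi$, replace the literals $x_j$ and $\neg x_j$ by $y_{2j-1}$ and $-y_{2j-1}$. Replace conjunctions by minima and disjunctions by maxima. Call the resulting signal $\Phi$. Where $p_n(t_k)>0$, fact (b) shows that $4^{n+1}\Phi$ is at least $1$ if $\varphi$ is true, and at most $-1$ otherwise. So $f_n=\operatorname{mask}(p_n,4^{n+1}\Phi)$ satisfies (9).

**Inductive step.** Given $f_{i+1}$, put
$$f^{(1)}=\operatorname{mask}(f_{i+1},4^{n+1}y_{2i}),\qquad f^{(2)}=\operatorname{mask}(f_{i+1},-4^{n+1}y_{2i}).$$
By (a) and (b), these signals retain the pulses of $f_{i+1}$ in opposite halves of each level-$i$ interval. Apply clocked gates to $f^{(1)}-r/2$ and $f^{(2)}-r/2$, obtaining $Y^{(1)}$ and $Y^{(2)}$. Both inputs meet the hypotheses of Section D.3. This includes the rounds with $t_k<\tau$, where $f^{(1)},f^{(2)}\approx0$ and $0\le r_k\le1$. Define
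$$h_i=4^{i+4}\big(Y^{(1)}-Y^{(2)}\big)/\alpha.$$

Suppose $p_i(t_k)>0$. By (c), both inputs are $\approx-1/2$, so (8) applies. By (a), every completed level-$i$ interval contributes equally to the two integrals. The first half of the current interval contributes to just one. Each cap has area $4^{-i-4}$, so
$$|h_i|=\#\{\text{values of }x_{i+1}\text{ that make the remaining formula true}\}+o(1).$$
Set
$$f_i=\begin{cases}\operatorname{mask}(p_i,\,4|h_i|-2r)&\text{if }\mathsf Q_{i+1}=\exists,\\\operatorname{mask}(p_i,\,4|h_i|-6r)&\text{if }\mathsf Q_{i+1}=\forall.\end{cases}$$
Where $p_i(t_k)>0$, the second argument is at least $1$ when $F_i=1$, and at most $-1$ when $F_i=0$. Elsewhere the first argument is negligible. This proves (9).

### D.5 Preserving the answer in the limit

The signal $f_0$ has one pulse if the formula is true and none otherwise. It remains to store this answer for all later rounds.

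Put $k^*=\lfloor K\rfloor$. For $k\ge k^*$, Lemma 4.1 gives $\Delta r_k\le1/(2K)$. By (7), there is an explicit power of two $\Gamma=2^{O(L^2)}$, with $\Gamma\ge1$, such that
$$|\Delta(f_0-r/2)_k|\le\Gamma/K\qquad(k\ge k^*).$$
Put $\delta=1/(32\Gamma)$, and let $W$ be the output of a plain gate on $t-(1-\delta)r$. For $k\le K$ we have $W_k\approx(t_k-1+\delta)^+$. When $t_k<\tau$, this uses the bound on $t_k/r_k$ from Section D.2.

At round $k^*$ this gate's input is at least $\delta-1/K$, which exceeds its negligible error. Its log-odds are therefore positive. From then on, the input increases by at least $1/(2K)$ per round. The log-odds stay positive, and Lemma 4.4 gives $\Delta W_k\ge1/(4K)$.

Now define
$$X=f_0-r/2-4\Gamma W.$$
Then $\Delta X_k\le0$ for all $k\ge k^*$. For $k\le K$, the term $4\Gamma W$ lies in $[0,1/8]$ up to a negligible error. It is negligible unless $t_k>1-\delta$, where $f_0\approx0$. So $X$ meets the hypotheses of Section D.3 with $\psi=F_0\cdot(p_0-1/2)^+$, and $X_{k^*}\le-1/4$.

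Let $Y$ be the output of a clocked gate on $X$. By (8) and the last assertion of Lemma 4.4,
$$-Y_{k^*}/\alpha=F_0/64+o(1),\qquad\sum_{k\ge k^*}|\Delta Y_k|\approx0.$$
Hence the signal $X^*=-128\,Y/\alpha-r$ has negligible total variation after round $k^*$, and
$$X^*_k=2F_0-1+o(1)\qquad\text{uniformly for }k\ge k^*.$$

Finally, place a plain gate on $X^*$ and make its two-action state $s$ the start state. The total variation of $X^*$ over all rounds is $2^{O(L^2)}$, so this gate's $\xi_k$ is negligible for every $k$. By Lemma 4.4, its log-odds are $(2F_0-1+o(1))/\gamma$ for all $k\ge k^*$, where $\gamma>0$ is negligible.

Thus $\pi_k(u'|s)$ is $1-o(1)$ if the formula is true and $o(1)$ if it is false. This holds in the limit, and also at the explicit round $k=4BH\ge K$.

Since $\Delta X^*_k\to0$, the two action values at $s$ have the same limit. Values converge to the optimal values, so both actions are optimal. ∎
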